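# Long dual steps and the exact order of complexity of the Bregman Peaceman-Rachford splitting method for three-block weakly convex nonseparable optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for the nonconvex three-block Peaceman-Rachford splitting method usually require a penalty at least as large as the Lipschitz constant $L$ of the smooth blocks. In this article, we show that a small penalty combined with long dual steps is faster by a power of the condition number. We assume that the blocks are $\rho$-weakly convex, the nonseparable term has a $\rho$-Lipschitz gradient, the smooth blocks span the constraint space, and the optimal value is finite. Let the relaxation factors $r,s\ge0$ satisfy $1\le r+s\le\sqrt{L/\rho}$. With a nearly quadratic Bregman term in every subproblem, the suitably tuned method reaches an $\varepsilon$-KKT point in $O\big((\rho L^2/(r+s))^{1/3}\varepsilon^{-2}\big)$ iterations. For kernels that are multiples of the squared norm, no fixed penalty and weights give a better order, and the order is at least $L$ if only the first subproblem has a Bregman term. When $r+s$ is of order $\sqrt{L/\rho}$, the bound is $O(\sqrt{\rho L}\,\varepsilon^{-2})$, which is optimal among linear-span methods as $\varepsilon\to0$. Under level boundedness and the Kurdyka-Łojasiewicz property, the whole sequence converges.

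**Keywords:** Peaceman-Rachford splitting method, Bregman distance, three-block nonseparable optimization, weak convexity, iteration complexity, lower bound

**MSC 2020:** 90C26, 65K05, 90C60, 49M27

## 1 Introduction

Many models in statistics, imaging and signal processing combine a nonconvex regularizer, data-fitting terms, and an interaction between groups of variables [1–3]. They lead to the three-block problem

$$\min\ F(v):=f(x)+g(y)+h(z)+l(x,y,z)\quad\text{s.t.}\quad \mathcal Av:=Ax+By+Cz=b, \tag{1.1}$$

where $v=(x,y,z)$. Such a model often has two very different scales. One is the Lipschitz constant $L$ of $\nabla g$ and $\nabla h$. The other is a number $\rho$ that bounds the negative curvature of the blocks and the strength of the coupling $l$. Regularizers such as SCAD, MCP and the logarithmic penalty have bounded negative curvature [3].

The alternating direction method of multipliers (ADMM) minimizes the augmented Lagrange function, with penalty $\beta$, in one block after another. The Peaceman-Rachford splitting method (PRSM) does the same, but updates the multiplier twice per sweep, with steps $r\beta$ and $s\beta$. With three blocks, ADMM can diverge on convex problems [4], even if $C=I$ [5]. The standard remedy in the nonconvex case is to take $\beta$ of order at least $L$, so that the augmented Lagrange function decreases [6–9]. For two blocks, one of which is an arbitrary lower semicontinuous function, this order is necessary [10]. Recent analyses for weakly convex or prox-regular terms also use large penalties [3,11]. Other remedies shorten the dual step [12] or add an averaged proximal center [13].

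On the other hand, nested accelerated schemes solve weakly convex composite problems in about $\sqrt{\rho L}\,\varepsilon^{-2}$ steps [14,15]. A splitting method with $\beta$ of order $L$ needs order $L\varepsilon^{-2}$ steps (Theorem 4.3). To our knowledge, no bound below the latter was known for the nonconvex three-block ADMM or PRSM.

Zhao, Lan and Xu [1] studied the three-block PRSM with $B=C=I$ and a Bregman distance in the $x$-subproblem, assuming bounded iterates. Unusually, their parameter region contains pairs with $r+s$ arbitrarily large. They asked whether general $B$ and $C$ can be allowed, whether Bregman distances in the other two subproblems improve the method, and whether $l$ can be linearized. We show that the unbounded region and the second question belong together: the additional Bregman terms make long dual steps usable, and long dual steps accelerate the method.

Call $(v,\lambda)$ an $\varepsilon$-KKT point if $d(\mathcal A^\top\lambda,\partial F(v))^2+\rho L\|\mathcal Av-b\|^2\le\varepsilon^2$. Say that a method has complexity of order $\Lambda$ if it finds such a point in $O(\Lambda\mathcal D\varepsilon^{-2})$ iterations, where $\mathcal D$ is the initial gap defined in (3.3). Under Assumption 3.1, and for $r,s\ge0$, our contributions are as follows.

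- (N1) If $1\le r+s\le\sqrt{L/\rho}$, the method with three nearly quadratic Bregman terms can be tuned to have complexity of order $(\rho L^2/(r+s))^{1/3}$ (Theorem 3.7). It uses no momentum, restart, inner loop or correction step, and the iterates are not assumed to be bounded. The matrix $[B,C]$ may be any matrix of full row rank, and $l$ may be linearized.
- (N2) For fixed parameters and kernels that are multiples of the squared norm, this order is exact, already when $A=B=C=I$. Each of the four terms in our parameter condition reflects a necessary restriction (Theorems 4.2 and 4.3).
- (N3) The order $\sqrt{\rho L}$, obtained at $r+s=\sqrt{L/\rho}$, cannot be improved by any linear-span method built from gradients and proximal maps (Theorem 4.5).

In the setting of (N2), with $L\ge4\rho$, the best attainable orders are:

| Bregman terms | Dual steps | Best order |
|---|---|---|
| in $x$ only, as in [1] | any $r,s\ge0$ | at least $L$ |
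| in $x,y,z$ | ADMM ($r=0$, $s=1$) or PRSM ($r=s=1$) | $\rho^{1/3}L^{2/3}$ |
| in $x,y,z$ | $r+s=\sqrt{L/\rho}$ | $\sqrt{\rho L}$ |

Two restrictions should be kept in mind. Weak convexity excludes the $l_{1/2}$ penalty used in [1]. Also, the Lipschitz constant of $\nabla l$ is counted in $\rho$, so there is a gain only when the coupling is milder than the separable terms.

The augmented Lagrange function need not decrease in our regime. We combine it with a kinetic energy, an idea that goes back to Brayton and Moser [16], and bound the dual ascent cumulatively, as is done in a different setting in [11]. The main difficulty is to bound the kinetic energy uniformly in $r+s$. For one linearized block, the iteration is the Chambolle-Pock method with extrapolation $1/(r+s)$, and the step-size bound of [17] for convex problems tends to zero as $r+s\to\infty$. We use subgradient inequalities between iterates at all time lags, in the spirit of Zames-Falb multipliers [18,19], and prove a reflection identity for their sums. The rotating counterexamples are related to the heavy-ball cycles of [20], and (N3) adapts the chain constructions of [21,22].

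Section 2 collects the tools. Section 3 presents the algorithm and proves the upper bounds. Section 4 constructs the worst-case examples, and Section 5 lists some open questions.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|u\|_M^2=\langle Mu,u\rangle$, $d(u,\mathbb S)$ is the distance from $u$ to a set $\mathbb S$, and $\partial$ is the limiting subdifferential. We write $X\lesssim Y$ for $X\le cY$, and $X=O(Y)$ for $\|X\|\le cY$. Unless stated otherwise, $c$ depends only on the number $\alpha$ in Assumption 3.1. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

For a finitely supported sequence $u=(u^k)_{k\in\mathbb Z}$, let $\|u\|_2^2=\sum_k\|u^k\|^2$ and $\hat u(t)=\sum_ku^k\exp(-\mathrm ikt)$. For a function $G$ on $\mathbb Z$, let $G''(j)=G(j+1)-2G(j)+G(j-1)$.

**Definition 2.1.** A function $p$ is $\rho$-weakly convex if $p+\frac\rho2\|\cdot\|^2$ is convex. It is $L$-smooth if it is differentiable and $\nabla p$ is $L$-Lipschitz continuous.

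**Definition 2.2.** The Bregman distance of a differentiable convex kernel $\phi$ is $\Delta_\phi(u,u')=\phi(u)-\phi(u')-\langle\nabla\phi(u'),u-u'\rangle$.

**Definition 2.3.** [23] A proper lower semicontinuous function $p$ has the Kurdyka-Łojasiewicz property (KLP) at $\bar u\in\operatorname{dom}\partial p$ if there are $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and with $\varphi'$ continuous and positive on $(0,\eta)$, such that

$$\varphi'(p(u)-p(\bar u))\,d(0,\partial p(u))\ge1 \tag{2.1}$$

for all $u$ near $\bar u$ with $0<p(u)-p(\bar u)<\eta$.

**Lemma 2.4.** [23] *If $p$ is constant on a compact set $\Omega$ and has the KLP at each point of $\Omega$, then (2.1) holds with one pair $(\eta,\varphi)$ for all $\bar u\in\Omega$ and all $u$ in a neighborhood of $\Omega$ with $0<p(u)-p(\bar u)<\eta$.*

The next facts are standard in convex analysis; see [24] for (ii).

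**Lemma 2.5.** (i) *Let $p$ be proper, lower semicontinuous and $\rho$-weakly convex. Then $\xi\in\partial p(u)$ if and only if $p(u')\ge p(u)+\langle\xi,u'-u\rangle-\frac\rho2\|u'-u\|^2$ for all $u'$. If $\xi_j\in\partial p(u_j)$ and $(u_j,\xi_j)\to(u,\xi)$, then $\xi\in\partial p(u)$ and $p(u_j)\to p(u)$.*

(ii) *If $p$ is convex and $L$-smooth, then $\langle\nabla p(u)-\nabla p(u'),u-u'\rangle\ge\frac1L\|\nabla p(u)-\nabla p(u')\|^2$.*

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

**Lemma 2.6.** *For $0<\nu\le1$, let $\chi_j=\frac1{2\pi}\int_{-\pi}^\pi\chi(t/\nu)\exp(\mathrm ijt)\,dt$ and $X(j)=\chi_j-\chi_{j+1}$. Then*

$$\sup_j|\chi_j|+\sum_j|X(j)|+\sum_j(1+j^2)|X''(j)|\lesssim\nu .$$

**Proof.** We have $\chi_j=\nu\check\chi(\nu j)$ for a fixed Schwartz function $\check\chi$. Hence, for $n\le3$, the $n$-th differences of $(\chi_j)$ are $O(\nu^{n+1}(1+\nu|j|)^{-4})$. Summing over $j$ gives the claim. □

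## 3 Algorithm and convergence analysis

Write $\omega=(v,\lambda)$ and

$$F_\beta(v)=F(v)+\tfrac\beta2\|\mathcal Av-b\|^2,\qquad \mathcal L_\beta(\omega)=F_\beta(v)-\langle\lambda,\mathcal Av-b\rangle .$$

**Algorithm 1.** Choose $\beta>0$, $r,s\ge0$, kernels $\phi_1,\phi_2,\phi_3$, and $\omega^0$ with $\partial F(v^0)\ne\emptyset$. For $k=0,1,2,\dots$, compute

$$\begin{aligned}
x^{k+1}&=\operatorname*{argmin}_x\ \{\mathcal L_\beta(x,y^k,z^k,\lambda^k)+\Delta_{\phi_1}(x,x^k)\},\\
\lambda^{k+\frac12}&=\lambda^k-r\beta(Ax^{k+1}+By^k+Cz^k-b),\\
y^{k+1}&=\operatorname*{argmin}_y\ \{\mathcal L_\beta(x^{k+1},y,z^k,\lambda^{k+\frac12})+\Delta_{\phi_2}(y,y^k)\},\\
z^{k+1}&=\operatorname*{argmin}_z\ \{\mathcal L_\beta(x^{k+1},y^{k+1},z,\lambda^{k+\frac12})+\Delta_{\phi_3}(z,z^k)\},\\
\lambda^{k+1}&=\lambda^{k+\frac12}-s\beta(\mathcal Av^{k+1}-b).
\end{aligned}$$

The method of [1] is the case $B=C=I$, $\phi_2=\phi_3=0$. We put

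$$\gamma=r+s,\qquad\tau=\gamma\beta,\qquad\theta=r/\gamma .$$

**Assumption 3.1.** Let $0<\rho\le L$.

- (i) The functions $f,g,h$ are proper, lower semicontinuous and $\rho$-weakly convex, and $l$ is $\rho$-smooth.
- (ii) Either $g$ and $h$ are $L$-smooth and $BB^\top+CC^\top\succeq I$, or $h$ is $L$-smooth and $CC^\top\succeq I$. Moreover, $\|\mathcal A\|\le\alpha$.
- (iii) $F^*:=\inf\{F(v):\mathcal Av=b\}>-\infty$.

The matrix inequality in (ii) amounts to full row rank, after scaling the constraint.

**Assumption 3.2.** We have $\gamma\ge1$ and $\phi_i=\frac\sigma2\|\cdot\|^2+\psi_i$, where $\sigma>0$ and each $\psi_i$ is $\alpha^2\beta$-smooth. Moreover,

$$\delta:=\frac\rho\beta+\frac\tau\sigma+\frac{\rho L}{\tau\sigma}+\frac{\beta L}{\sigma^2}\le\delta_0 . \tag{3.1}$$

Here $\delta_0\in(0,1)$ depends only on $\alpha$. It is decreased finitely many times in the proofs below.

Both assumptions are in force throughout this section. With $T=L/\tau+\sigma/\beta$ and $\mu=\rho+\beta\tau/\sigma$, we have

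$$\rho\le\beta\le\tau\le\delta\sigma,\qquad T\ge\sigma/\tau\ge1,\qquad T\mu=\delta\sigma . \tag{3.2}$$

In particular, all subproblems are strongly convex. The residual and the gap are defined by

$$\mathcal R(\omega)^2=d(\mathcal A^\top\lambda,\partial F(v))^2+\rho L\|\mathcal Av-b\|^2,\qquad \mathcal D(\omega)=\max\{\mathcal L_0(\omega)-F^*,0\}+\frac{\mathcal R(\omega)^2}\rho . \tag{3.3}$$

Thus $\mathcal R(\omega)=0$ exactly when $\omega$ is a critical point of $\mathcal L_\beta$.

Let $\Pi$ be the coordinate projection onto $(y,z)$ in the first case of Assumption 3.1(ii), and onto $z$ in the second. The matrix $P=(\mathcal A\Pi\mathcal A^\top)^{-1}\mathcal A\Pi$ satisfies $P\mathcal A^\top=I$, $P\Pi=P$ and $\|P\|\le1$. Adding $\frac\rho2\|\cdot\|^2$ to a smooth block makes it convex and $2L$-smooth. Lemma 2.5 therefore gives, for $\xi\in\partial F(v)$ and $\xi'\in\partial F(v')$,

$$\langle\xi-\xi',v-v'\rangle\ge\tfrac1{4L}\|\Pi(\xi-\xi')\|^2-4\rho\|v-v'\|^2 . \tag{3.4}$$

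**Remark 3.3.** With the weight $\rho L$, the residual dominates the usual Moreau-envelope measure of stationarity. Let $v'$ minimize $F+\frac{5\rho}2\|\cdot-v\|^2$ on the feasible set, and let $u=v-v'$. Then $\xi'=\mathcal A^\top\lambda'+5\rho u\in\partial F(v')$ for some $\lambda'$. If $\xi\in\partial F(v)$ is nearest to $\mathcal A^\top\lambda$, then (3.4) gives

$$\rho\|u\|^2+\tfrac1{4L}\|\Pi(\xi-\xi')\|^2\le\mathcal R(\omega)\|u\|+\|\lambda-\lambda'\|\,\|\mathcal Av-b\| .$$

Applying $P$ gives $\|\lambda-\lambda'\|\le\|\Pi(\xi-\xi')\|+\mathcal R(\omega)+5\rho\|u\|$. Hence $\rho\|v-v'\|\lesssim\mathcal R(\omega)$.

We first put the optimality conditions into a symmetric form. Let

$$\mathcal B=[0,B,C],\qquad\mathcal A_1=\theta\mathcal B,\qquad\mathcal A_0=\mathcal A-\mathcal A_1,\qquad M=\sigma I-\theta(1-\theta)\tau\mathcal B^\top\mathcal B,$$

so that $\frac\sigma2I\preceq M\preceq\sigma I$. For $k\ge1$, let

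$$d^k=v^k-v^{k-1},\qquad e^k=\mathcal A_0v^k+\mathcal A_1v^{k-1}-b,\qquad E_k=\sigma\|d^k\|^2+\tau\|e^k\|^2 .$$

**Lemma 3.4.** *For each $k\ge1$, there are $\xi^k\in\partial F_\beta(v^k)$ and $\eta^k=O(\beta\|d^k\|)$ such that*

$$\lambda^k-\lambda^{k-1}=-\tau e^k,\qquad \xi^k+Md^k=\mathcal A_0^\top\lambda^{k-1}+\mathcal A_1^\top\lambda^k+\eta^k . \tag{3.5}$$

*Moreover,*

$$\|\xi^k-\mathcal A^\top\lambda^k\|^2+\sigma\tau\|\mathcal Av^k-b\|^2+\mathcal R(\omega^k)^2\lesssim\sigma E_k, \tag{3.6}$$

$$\sigma E_k\lesssim\mathcal R(\omega^{k-1})^2+\sigma\tau\|\mathcal Av^{k-1}-b\|^2, \tag{3.7}$$

$$\mathcal L_\beta(\omega^k)-\mathcal L_\beta(\omega^{k-1})\le-\tfrac\sigma4\|d^k\|^2+\tau\|e^k\|^2 . \tag{3.8}$$

**Proof.** The constraint residuals used in the two multiplier updates are $e^k-(1-\theta)\mathcal Bd^k$ and $e^k+\theta\mathcal Bd^k$. This gives the first identity in (3.5), and also

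$$\lambda^{k-\frac12}=(1-\theta)\lambda^{k-1}+\theta\lambda^k+\theta(1-\theta)\tau\mathcal Bd^k .$$

In the optimality conditions of the subproblems, the gradients of $l$ and of the penalty are evaluated within distance $\|d^k\|$ of $v^k$. Moving them to $v^k$ and dropping the $\psi_i$-terms causes an error of at most $(\rho+2\alpha^2\beta)\|d^k\|$ in each block. Hence

$$\xi^k+\sigma d^k=(\mathcal A-\mathcal B)^\top\lambda^{k-1}+\mathcal B^\top\lambda^{k-\frac12}+\eta^k,$$

which is the second identity in (3.5).

Estimate (3.6) follows from $\xi^k-\mathcal A^\top\lambda^k=-Md^k+\tau\mathcal A_0^\top e^k+\eta^k$, from $\mathcal Av^k-b=e^k+\mathcal A_1d^k$, and from $\beta^2,\rho L\le\sigma\tau$.

For (3.7), let $\xi\in\partial F(v^{k-1})$ be nearest to $\mathcal A^\top\lambda^{k-1}$, and let $\varrho=\mathcal Av^{k-1}-b$. Since $F_\beta$ is $2\rho$-weakly convex,

$$\langle\xi^k-\xi-\beta\mathcal A^\top\varrho,d^k\rangle\ge-2\rho\|d^k\|^2 .$$

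Insert $\xi^k=\mathcal A^\top\lambda^{k-1}-Md^k-\tau\mathcal A_1^\top e^k+\eta^k$ and $e^k=\varrho+\mathcal A_0d^k$. By (3.2), we obtain $\sigma\|d^k\|\lesssim\mathcal R(\omega^{k-1})+\tau\|\varrho\|$, and (3.7) follows.

Finally, by Lemma 2.5(i), the left side of (3.8) is at most

$$\langle\xi^k-\mathcal A^\top\lambda^{k-1},d^k\rangle+\rho\|d^k\|^2+\tau\langle e^k,e^k+\mathcal A_1d^k\rangle=-\|d^k\|_M^2+\langle\eta^k,d^k\rangle+\rho\|d^k\|^2+\tau\|e^k\|^2 .$$

Together with (3.2), this proves (3.8). □

Fix $K\ge2$. We keep $d^k,e^k,\eta^k$ for $1\le k\le K$, and for $2\le k\le K$ we define

$$a^k=d^k-d^{k-1},\quad w^k=e^k-e^{k-1},\quad p^k=\xi^k-\xi^{k-1},\quad q^k=\Pi(p^k-\beta\mathcal A^\top\mathcal Ad^k).$$

In the next two lemmas, these seven sequences are extended by zero to $\mathbb Z$. Let $\bar E=\max_{1\le k\le K}E_k$. The following estimate, which is uniform in $K$ and $\gamma$, is the core of the analysis.

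**Lemma 3.5.** *We have*

$$\bar E+\beta\|w\|_2^2+\tfrac1L\|q\|_2^2\lesssim E_1+\mu\|d\|_2^2 .$$

**Proof.** By (3.5), for $2\le k\le K$,

$$p^k=-M(d^k-d^{k-1})-\tau(\mathcal A_0^\top e^{k-1}+\mathcal A_1^\top e^k)+\eta^k-\eta^{k-1}, \tag{3.9}$$

$$e^k-e^{k-1}=\mathcal A_0d^k+\mathcal A_1d^{k-1}. \tag{3.10}$$

Put

$$\Gamma=\sum_k\langle p^k,d^k\rangle,\qquad Y=\tau\|w\|_2^2-\|M^{1/2}a\|_2^2,\qquad N=\rho\|d\|_2^2+\beta\|d\|_2\|a\|_2 .$$

*Step 1: An energy identity.* Let

$$H_k=\tfrac12\|d^k\|_M^2+\tfrac\tau2\|e^k\|^2+\tau\langle e^k,\mathcal A_1d^k\rangle-\langle\eta^k,d^k\rangle .$$

The last two terms are $O(\sqrt\delta E_k)$, so $E_k/8\le H_k\le E_k$. Taking the inner product of (3.9) with $d^k$ and using (3.10), we get

$$H_k-H_{k-1}+\langle p^k,d^k\rangle=\tfrac\tau2\|w^k\|^2-\tfrac12\|a^k\|_M^2-\langle\eta^{k-1},a^k\rangle .$$

Summation gives

$$H_K+\Gamma=H_1+\tfrac12Y+O(N). \tag{3.11}$$

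The term $Y$ has no definite sign. The next two steps bound it from above.

*Step 2: A reflection identity.* Let $[k]=\min\{\max\{k,1\},K\}$. For $j\in\mathbb Z$, define the finite sum

$$G(j)=\sum_{k\in\mathbb Z}\Big(F_\beta(v^{[k+j]})-F_\beta(v^{[k]})-\langle\xi^{[k]},v^{[k+j]}-v^{[k]}\rangle\Big).$$

Then $G(0)=0$, and weak convexity gives

$$G(j)\ge-\rho j^2\|d\|_2^2\ge-j^2N. \tag{3.12}$$

The function values contribute $j(F_\beta(v^K)-F_\beta(v^1))$ to $G(j)$, which is linear in $j$. Summation by parts therefore yields

$$G''(j)=\sum_k\langle p^k,v^{[k+j]}-v^{[k+j-1]}\rangle .$$

In particular, $\Gamma=G(1)+G(-1)\ge-2N$.

The difference $v^{[k]}-v^{[k-1]}$ equals $d^k$ for all $k\ne1$. For the zero-extended sequences, (3.9) and (3.10) hold for all $k\notin\{1,K+1\}$. At these two indices their errors are $O(\sqrt{\sigma\bar E})$ and $O(\sqrt{\bar E/\tau})$, respectively. Also $p^k=O(\sqrt{\sigma\bar E})$, $\|d^k\|\le\sqrt{\bar E/\sigma}$ and $\|e^k\|\le\sqrt{\bar E/\tau}$. Hence, uniformly in $j$,

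$$\begin{aligned}
G''(j)={}&-\sum_k\langle M(d^k-d^{k-1}),d^{k+j}\rangle-\tau\sum_k\langle e^k,\mathcal A_0d^{k+j+1}+\mathcal A_1d^{k+j}\rangle\\
&-\sum_k\langle\eta^k,d^{k+j+1}-d^{k+j}\rangle+O(\bar E)\\
={}&S(j+1)-S(j)+O(\bar E+N),
\end{aligned} \tag{3.13}$$

where

$$S(j)=\sum_k\big(\langle Md^k,d^{k+j}\rangle-\tau\langle e^k,e^{k+j}\rangle\big).$$

Since $M$ is symmetric, $S$ is even. By (3.13), the function $j\mapsto G(j)+G(-1-j)$ thus has second differences $O(\bar E+N)$. It equals $G(-1)$ at $j=0$ and at $j=-1$. Consequently,

$$G(j)+G(-1-j)=G(-1)+O\big((1+j^2)(\bar E+N)\big).$$

Both terms on the left are bounded below by (3.12), and $G(-1)=\Gamma-G(1)\le\Gamma+N$. We conclude that

$$|G(j)|\lesssim(1+j^2)(|\Gamma|+\bar E+N)\qquad\text{for all }j\in\mathbb Z. \tag{3.14}$$

*Step 3: The bound on $Y$.* Let $\nu=\delta^{1/3}$. By Parseval's identity,

$$Y=\frac1{2\pi}\int_{-\pi}^\pi\big(\tau\|\hat w\|^2-\|\hat a\|_M^2\big)\,dt .$$

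Write $Y=Y_{\rm low}+Y_{\rm high}$ by inserting the weights $\chi(t/\nu)$ and $1-\chi(t/\nu)$.

By (3.10), $w^k-w^{k-1}=\mathcal A_0a^k+\mathcal A_1a^{k-1}$, apart from additional terms $\mathcal Ad^1$ at $k=2$ and $-\mathcal Ad^K$ at $k=K+1$. Thus, for $\nu\le|t|\le\pi$,

$$\tau\|\hat w(t)\|^2\lesssim\tau\nu^{-2}\big(\|\hat a(t)\|^2+\bar E/\sigma\big)\lesssim\nu\big(\|\hat a(t)\|_M^2+\bar E\big).$$

For small $\delta_0$, it follows that $Y_{\rm high}\lesssim\nu\bar E$.

In the notation of Lemma 2.6,

$$Y_{\rm low}=\sum_{k,n}\chi_{k-n}\big(\tau\langle w^k,w^n\rangle-\langle Ma^k,a^n\rangle\big).$$

The sequences $a^k$ and $d^k-d^{k-1}$ differ only at $k=1$ and $k=K+1$, by at most $\sqrt{\bar E/\sigma}$. Furthermore, $\chi_j=O(\nu)$, and for every $n$,

$$\sum_k\chi_{k-n}(d^k-d^{k-1})=\sum_kX(k-n)d^k=O\big(\nu\sqrt{\bar E/\sigma}\big).$$

So replacing $a^k$ by $d^k-d^{k-1}$ changes $Y_{\rm low}$ by $O(\nu\bar E)$. The same holds when $w^k$ is replaced by $e^k-e^{k-1}$. Using (3.13) and summing by parts, we obtain

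$$\begin{aligned}
Y_{\rm low}&=\sum_j\chi_jS''(j)+O(\nu\bar E)=\sum_jX(j)\big(S(j+1)-S(j)\big)+O(\nu\bar E)\\
&=\sum_jX''(j)G(j)+O\big(\nu(\bar E+N)\big).
\end{aligned}$$

Lemma 2.6 and (3.14) now give

$$Y\lesssim\nu(|\Gamma|+\bar E+N). \tag{3.15}$$

*Step 4: Conclusion.* Insert (3.15) into (3.11), and use $\Gamma\ge|\Gamma|-4N$. For small $\delta_0$, this gives $E_K+|\Gamma|\lesssim E_1+N+\nu\bar E$. The same estimate holds for every shorter horizon, and $N$ and $\bar E$ are nondecreasing in $K$. Taking the maximum over horizons and absorbing $\nu\bar E$, we get $\bar E+|\Gamma|\lesssim E_1+N$.

By (3.4), $\Gamma\ge\beta\|\mathcal Ad\|_2^2+\frac1{4L}\|q\|_2^2-4N-\beta\|\mathcal Ad^1\|^2$. Therefore

$$\bar E+\beta\|\mathcal Ad\|_2^2+\tfrac1L\|q\|_2^2\lesssim E_1+N. \tag{3.16}$$

Identity (3.11) also gives $-Y\lesssim E_1+N$, and (3.10) gives $\|w\|_2\lesssim\|\mathcal Ad\|_2+\|a\|_2$. Since $\beta\le\tau\le\delta\sigma$, these two estimates and (3.16) imply

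$$\sigma\|a\|_2^2\lesssim\frac\tau\beta(E_1+N),\qquad\beta\|w\|_2^2\lesssim E_1+N. \tag{3.17}$$

Hence $N\lesssim\mu\|d\|_2^2+\sqrt\mu\,\|d\|_2\sqrt{E_1+N}$, and so $N\lesssim E_1+\mu\|d\|_2^2$. Substituting this into (3.16) and (3.17) completes the proof. □

We can now show that the primal descent in (3.8) outweighs the dual ascent over any time window, up to an initial term. Let $\tilde v^k=v^k-P^\top(\mathcal Av^k-b)$, which is a feasible point.

**Lemma 3.6.** *For every $K\ge2$,*

$$\sum_{k=1}^KE_k\le9\big(\mathcal L_\beta(\omega^0)-\mathcal L_\beta(\omega^K)\big)+O(TE_1), \tag{3.18}$$

$$\sum_{k=1}^KE_k\le18\big(\mathcal L_\beta(\omega^0)-F(\tilde v^K)\big)+O(TE_1). \tag{3.19}$$

**Proof.** Let $U=TE_1+\delta\sigma\|d\|_2^2$. By Lemma 3.5 and (3.2),

$$T\bar E+\sigma\|w\|_2^2+\tfrac1\tau\|q\|_2^2\lesssim U. \tag{3.20}$$

Apply $P$ to (3.9). Since $P\mathcal A_1^\top=\theta I$ and $P\mathcal A_0^\top=(1-\theta)I$, we get

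$$\tau e^k=-PMa^k+n^k\quad(2\le k\le K),\qquad\|n\|_2\lesssim\|q\|_2+\tau\|d\|_2 .$$

Take the inner product with $e^k$, and use

$$\sum_{k=2}^K\langle e^k,PMa^k\rangle=\langle e^K,PMd^K\rangle-\langle e^1,PMd^1\rangle-\sum_{k=2}^K\langle w^k,PMd^{k-1}\rangle .$$

With Young's inequality and (3.20), this gives

$$\tau\|e\|_2^2\lesssim\sqrt{\sigma/\tau}\,\bar E+\sigma\|w\|_2\|d\|_2+\tfrac1\tau\|n\|_2^2\lesssim U+\sqrt{\sigma U}\,\|d\|_2 .$$

For small $\delta_0$, it follows that $\tau\|e\|_2^2\le\frac\sigma8\|d\|_2^2+O(TE_1)$. Summing (3.8), we obtain

$$\tfrac\sigma8\|d\|_2^2\le\mathcal L_\beta(\omega^0)-\mathcal L_\beta(\omega^K)+O(TE_1).$$

The last two inequalities prove (3.18).

The points $\tilde v^K$ and $v^K$ differ only in the smooth blocks, where $F_\beta$ is $O(L+\beta)$-smooth. With $\varrho=\mathcal Av^K-b$, the descent lemma and (3.6) give

$$F(\tilde v^K)=F_\beta(\tilde v^K)\le\mathcal L_\beta(\omega^K)-\langle P(\xi^K-\mathcal A^\top\lambda^K),\varrho\rangle+O\big((L+\beta)\|\varrho\|^2\big)\le\mathcal L_\beta(\omega^K)+O(TE_K).$$

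By (3.20), $TE_K\lesssim TE_1+\delta\sum_{k\le K}E_k$. Substituting into (3.18) and absorbing the last sum proves (3.19). □

**Theorem 3.7.** (Complexity and global convergence) *Let Assumption 3.1 hold.*

(i) *If Assumption 3.2 holds, then*

$$\sum_{k=1}^\infty\mathcal R(\omega^k)^2\lesssim\sigma\Big(\mathcal D(\omega^0)+\frac{\sigma\tau}\rho\|\mathcal Av^0-b\|^2\Big).$$

(ii) *Let $r,s\ge0$ and $1\le r+s\le\sqrt{L/\rho}$. Take kernels of the form in Assumption 3.2, with*

$$\Lambda=\Big(\frac{\rho L^2}{r+s}\Big)^{1/3},\qquad\beta=\frac{c\Lambda^2}L,\qquad\sigma=c^2\Lambda,\qquad c=\frac4{\delta_0}.$$

*Then (3.1) holds, and for every $K\ge1$,*

$$\min_{1\le k\le K}\mathcal R(\omega^k)^2\lesssim\frac{\Lambda\,\mathcal D(\omega^0)}K .$$

*In particular, $r+s=\sqrt{L/\rho}$ gives $\beta=c\rho$ and $\Lambda=\sqrt{\rho L}$.*

(iii) *Suppose that Assumption 3.2 holds and $F$ has bounded sublevel sets on the feasible set. Then $\{\omega^k\}$ is bounded and $\mathcal L_\beta(\omega^k)$ converges. Every accumulation point is a critical point of $\mathcal L_\beta$, at which $\mathcal L_\beta$ equals this limit.*

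**Proof.** (i) By (3.2), $T\le\sigma/\rho$. So (3.7) gives

$$TE_1\lesssim\tfrac1\rho\big(\mathcal R(\omega^0)^2+\sigma\tau\|\mathcal Av^0-b\|^2\big).$$

Now combine (3.19), the inequalities $F(\tilde v^K)\ge F^*$ and $\beta\le\sigma\tau/\rho$, and (3.6).

(ii) We have $\Lambda^2\ge\rho L$ and $\tau=c\rho L/\Lambda$. The first two terms of (3.1) both equal $\rho L/(c\Lambda^2)\le1/c$, and the last two both equal $c^{-3}$. Since $\sigma\tau=c^3\rho L$, the right side in (i) is $O(\Lambda\mathcal D(\omega^0))$.

(iii) By (3.19), $\sum_kE_k<\infty$ and $F(\tilde v^k)$ is bounded above. Hence $\{\tilde v^k\}$ is bounded. By (3.6), $v^k-\tilde v^k\to0$ and $\lambda^k-P\xi^k\to0$. Since $P\xi^k=P\Pi\xi^k$ is a continuous function of $v^k$, the sequence $\{\omega^k\}$ is bounded.

If $\omega^{k_j}\to\omega^*$, then (3.6) gives $\mathcal Av^*=b$ and $\xi^{k_j}\to\mathcal A^\top\lambda^*$. By Lemma 2.5(i), $\omega^*$ is critical and $\mathcal L_\beta(\omega^{k_j})\to\mathcal L_\beta(\omega^*)$. By (3.8), the positive parts of the increments of $\mathcal L_\beta(\omega^k)$ are summable. So the whole sequence of values converges. □

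**Theorem 3.8.** (Strong convergence) *In the setting of Theorem 3.7(iii), suppose that $\mathcal L_\beta$ has the KLP at its critical points. Then $\sum_k\|\omega^{k+1}-\omega^k\|<\infty$, and $\{\omega^k\}$ converges to a critical point of $\mathcal L_\beta$.*

**Proof.** Let $\mathcal L^*=\lim_k\mathcal L_\beta(\omega^k)$ and $t_k=\sum_{j\ge k}E_j$. We may assume that all $t_k$ are positive, since otherwise the sequence is eventually constant. By (3.6) and (3.7), $E_{k+1}\lesssim E_k$. Apply (3.18) with $\omega^k$ as the starting point, and recall (3.6). This gives a constant $c_1$, which may depend on all the parameters, such that

$$t_k\le9\big(\mathcal L_\beta(\omega^k)-\mathcal L^*\big)+c_1E_k,\qquad d(0,\partial\mathcal L_\beta(\omega^k))\le c_1\sqrt{E_k}.$$

Thus either $t_k\le2c_1E_k$ or $\mathcal L_\beta(\omega^k)-\mathcal L^*\ge t_k/18$.

Let $\varphi$ be given by Lemma 2.4 for the set of accumulation points. In the second case, for large $k$, concavity gives $c_1\varphi'(t_k/18)\sqrt{E_k}\ge1$. In both cases, the concave function $\tilde\varphi(t)=18c_1\varphi(t/18)+2\sqrt{2c_1t}$ satisfies $\tilde\varphi'(t_k)\sqrt{E_k}\ge1$. Therefore

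$$\sqrt{E_k}\le\tilde\varphi'(t_k)(t_k-t_{k+1})\le\tilde\varphi(t_k)-\tilde\varphi(t_{k+1}).$$

So $\sum_k\sqrt{E_k}<\infty$. Since $\omega^k-\omega^{k-1}=(d^k,-\tau e^k)$, the claim follows from Theorem 3.7(iii). □

**Remark 3.9.** The algorithm enters these proofs only through (3.5). That relation remains true if $l$ is replaced in each subproblem by its linearization at $v^k$, so both theorems cover this variant. If, in addition, $\psi_1=-\frac\beta2\|A\cdot\|^2$, $\psi_2=-\frac\beta2\|B\cdot\|^2$ and $\psi_3=-\frac\beta2\|C\cdot\|^2$, then each subproblem is a single proximal step for $f$, $g$ or $h$.

## 4 Worst-case examples

Let $\mathcal P$ be the class of problems, in any dimension, that satisfy Assumption 3.1 with $A=B=C=I$, $b=0$, and both $g$ and $h$ $L$-smooth. These problems have the form studied in [1]. All implied constants in this section are absolute.

We take $\phi_i=\frac{\sigma_i}2\|\cdot\|^2$ with $\sigma_i\ge0$, and $r,s\ge0$ with $\gamma>0$. The parameters may depend on $\rho$ and $L$, but not on the instance or on $k$. Put

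$$\sigma_-=\beta+\sigma_2+\sigma_3,\qquad\sigma_+=\beta+\sigma_1+\sigma_2+\sigma_3 .$$

**Definition 4.1.** The parameters are *admissible* if, for every problem in $\mathcal P$ and every starting point, all subproblems have unique solutions and $\inf_{k\ge1}\mathcal R(\omega^k)=0$. Their *complexity constant* is the least $\Lambda$ such that $\min_{1\le k\le K}\mathcal R(\omega^k)^2\le\Lambda\mathcal D(\omega^0)/K$ for all these problems and starting points and all $K\ge1$. It is $+\infty$ if there is no such $\Lambda$ or the parameters are not admissible.

Write $(f_1,f_2,f_3)=(f,g,h)$, and now let $M=\operatorname{diag}(\sigma_1I,\sigma_2I,\sigma_3I)-\theta(1-\theta)\tau\mathcal B^\top\mathcal B$. Suppose that the $f_i$ are differentiable and that $\nabla l$ vanishes at all points visited during the sweeps. The computation in Lemma 3.4 then shows that the optimality conditions and multiplier updates are exactly $\lambda^k-\lambda^{k-1}=-\tau e^k$ and

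$$\nabla f_i(v_i^k)=\big(\mathcal A_0^\top\lambda^{k-1}+\mathcal A_1^\top\lambda^k-Md^k\big)_i-\beta\Big(\sum_{j\le i}v_j^k+\sum_{j>i}v_j^{k-1}\Big),\qquad i=1,2,3. \tag{4.1}$$

We also write $\hat M=M+\frac\beta2I$ and $\mathbf 1=(1,1,1)^\top$.

**Theorem 4.2.** (Necessary conditions) *Admissible parameters satisfy*

$$\text{(i) }\ \beta>\frac\rho3,\qquad\text{(ii) }\ \tau<2\beta+\frac{4\sigma_2\sigma_3}{\sigma_-},\qquad\text{(iii) }\ \tau\sigma_+\gtrsim\rho L,\qquad\text{(iv) }\ \sigma_-\sigma_+\gtrsim\beta L .$$

*In particular, each of the four terms of (3.1), with $\sigma_+$ in place of $\sigma$, is bounded by an absolute constant.*

**Proof.** (i) Suppose that $3\beta\le\rho$. In dimension one, take $f=g=h=0$ and $l=-\frac\beta2\varrho^2$, where $\varrho=x+y+z$. This problem lies in $\mathcal P$, and $\mathcal L_\beta=-\lambda\varrho$. If some $\sigma_i=0$, the corresponding subproblem has no unique solution. Otherwise each step of Algorithm 1 is a shear of $(\varrho,\lambda)$. One iteration is then a linear map of the plane with determinant one, so it has an orbit bounded away from zero. Since $\mathcal R^2=3(\lambda+\beta\varrho)^2+\rho L\varrho^2$, the parameters are not admissible.

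(ii) In dimension one, let $f$ be the indicator function of $\{0\}$, and let $g=h=l=0$. Put $\varrho^k=y^k+z^k$ and $a=\sigma_2\sigma_3/((\beta+\sigma_2)(\beta+\sigma_3))$. Then

$$\varrho^{k+1}=a\varrho^k+\frac{1-a}\beta\lambda^{k+\frac12},\qquad\lambda^{k+\frac32}=\lambda^{k+\frac12}-\tau\varrho^{k+1}.$$

The characteristic polynomial takes the value $2(1+a)-\gamma(1-a)$ at $-1$. If (ii) fails, this value is nonpositive, so there is a real eigenvalue at most $-1$. Its eigenvector has $\varrho\ne0$, and along that orbit $\mathcal R$ is bounded away from zero.

(iii) and (iv). By (i) and (ii), $\beta>\rho/3$ and $\tau<2\sigma_-$. We construct a problem on which the iterates rotate on a circle.

*Step 1: Rotating sequences.* Let $c>0$ be a small absolute constant, and put

$$\nu=\frac{c\tau}{\sqrt{\sigma_-\sigma_+}},\qquad\kappa=\frac12\sqrt{\frac{\sigma_-}{\sigma_+}} .$$

Then $\nu$, $\nu^2\sigma_+/\tau$ and $\nu\beta/\tau$ are all at most $2c$. Let $\zeta=\exp(\mathrm it)$, where $t\in(0,\pi/2)$ and $2\sin t=\nu$. Let

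$$n=(1,\ 1-\theta+\theta\zeta^2,\ 1-\theta+\theta\zeta^2)^\top .$$

For $u\in\mathbb C^3$, consider the sequences

$$v^k=\zeta^{2k}u,\qquad\lambda^k=\zeta^{2k+1}\frac{\mathrm i\tau}\nu\,n^*u .$$

Since $1-\zeta^{-2}=\mathrm i\nu/\zeta$ and $e^k=\zeta^{2k}n^*u$, they satisfy $\lambda^k-\lambda^{k-1}=-\tau e^k$. The right side of (4.1) equals $\zeta^{2k}p_i(u)$, where

$$\zeta p(u)=\frac{\mathrm i\tau}\nu(n^*u)n-\mathrm i\nu\hat Mu-\beta\cos t\,(\mathbf 1^\top u)\mathbf 1-\frac{\mathrm i\nu\beta}2Ju,\qquad J_{ij}=\operatorname{sgn}(i-j). \tag{4.2}$$

Define $W(u)\in\mathbb C^3$ by $W_j(u)=\bar u_jp_j(u)$. Since $J$ is real and skew-symmetric,

$$\begin{aligned}
\operatorname{Re}\big(\zeta\mathbf 1^\top W(u)\big)&=-\beta\cos t\,|\mathbf 1^\top u|^2-\tfrac{\mathrm i\nu\beta}2u^*Ju,\\
\operatorname{Im}\big(\zeta\mathbf 1^\top W(u)\big)&=\tfrac\tau\nu|n^*u|^2-\nu u^*\hat Mu .
\end{aligned} \tag{4.3}$$

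We look for $u$ and $u'$ such that $W(u)+W(u')$ is a positive multiple of $\mathbf 1$.

*Step 2: The first vector.* Take $u=(-\mathrm i\kappa\bar n_2,\ \mathrm i\kappa-1,\ 1)^\top$. Direct computation gives

$$n^*u=0,\qquad|\mathbf 1^\top u|\le\nu\kappa,\qquad u^*Ju=2\mathrm i(\kappa+\kappa^2\theta\sin2t),\qquad u^*\hat Mu\ge\sigma_--\tfrac{\tau\kappa^2}4\ge\tfrac78\sigma_- .$$

Also $\kappa/2\le|u_1|\le\kappa$. By (4.2), $|p_1(u)|\lesssim\nu\sigma_-/\kappa$ and $|p_2(u)|,|p_3(u)|\lesssim\nu\sigma_-$. Hence $q:=\mathrm iW(u)/(\nu\sigma_-)$ satisfies $\|q\|\lesssim1$. By (4.3),

$$\operatorname{Re}\big(\zeta\mathbf 1^\top W(u)\big)\ge\tfrac12\nu\beta\kappa,\qquad\operatorname{Re}\mathbf 1^\top q\ge\tfrac78\cos t\ge\tfrac12 . \tag{4.4}$$

*Step 3: The second vector.* Let $V=\{w\in\mathbb C^3:\operatorname{Im}\mathbf 1^\top w=0\}$, and let $\operatorname{pr}$ be the real-orthogonal projection onto $V$. Its kernel is $\mathrm i\mathbb R\mathbf 1$. Let $\mathbb B$ be the closed ball in $V$ with center $\operatorname{pr}q$ and radius $1/8$. On $\mathbb B$ we have $\mathbf 1^\top w\ge1/4$ and $\|w\|\lesssim1$. For $w\in\mathbb B$, put

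$$u'=\nu\sqrt{\frac{\sigma_-}{\tau\,\mathbf 1^\top w}}\ \bar w .$$

By (4.2), $p(u')=\frac{\mathrm i\tau}\nu\big((\mathbf 1^\top u')\mathbf 1+O(c\|u'\|)\big)$. Therefore

$$\Phi(w):=\frac{W(u')}{\mathrm i\nu\sigma_-}=w+O(c).$$

For small $c$, the continuous map $w\mapsto w-\operatorname{pr}\Phi(w)+\operatorname{pr}q$ sends $\mathbb B$ into itself. At a fixed point, which exists by Brouwer's theorem, $\Phi(w)-q\in\mathrm i\mathbb R\mathbf 1$. This means that

$$W(u)+W(u')=\Theta\mathbf 1\qquad\text{for some }\Theta\in\mathbb R .$$

Since $\|u'\|^2\lesssim\nu^2\sigma_-/\tau=2c\nu\kappa$, formulas (4.3) and (4.4) give $3\Theta\cos t\ge\nu\beta\kappa\big(\frac12-O(c)\big)$. We now fix $c$ small enough for all the above, and obtain $\Theta\gtrsim\beta\tau/\sigma_+$.

*Step 4: The problem.* Let $U_j=(u_j,u_j')$ and $Z_j=(p_j(u),p_j(u'))$, viewed in $\mathbb C^2=\mathbb R^4$. The estimates above show that

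$$U_j^*Z_j=\Theta,\qquad\|Z_j\|^2\lesssim\tau\sigma_-,\qquad\|U_j\|^2\gtrsim\sigma_-/\sigma_+ .$$

With $\rho'=\rho/4$, define the Hermitian matrices

$$H_j=\frac{(Z_j+\rho'U_j)(Z_j+\rho'U_j)^*}{\Theta+\rho'\|U_j\|^2}-\rho'I .$$

Then $H_jU_j=Z_j$. The eigenvalues of $H_j$ are $-\rho'$ and

$$\frac{\|Z_j\|^2+\rho'\Theta}{\Theta+\rho'\|U_j\|^2}\le\frac\rho4+O\Big(\min\Big\{\frac{\tau\sigma_+}\rho,\ \frac{\sigma_-\sigma_+}\beta\Big\}\Big).$$

Suppose that this minimum is at most a sufficiently small multiple of $L$. Then $\|H_j\|\le L/2$. Take $l=0$ and

$$f_j(\cdot)=\tfrac12\langle H_j\cdot,\cdot\rangle+\tfrac L4\max\{\|\cdot\|-\|U_j\|,0\}^2 .$$

These functions are $L$-smooth, $\rho/4$-weakly convex and coercive, so the problem lies in $\mathcal P$. The subproblems are strongly convex because $\beta>\rho/3$.

The sequence $v_j^k=\zeta^{2k}U_j$, with the multipliers of Step 1 in each complex coordinate, satisfies (4.1). It is therefore generated by Algorithm 1. But $\|\mathcal Av^k\|\ge|\mathbf 1^\top u'|>0$ for all $k$, which contradicts admissibility. This proves (iii) and (iv). □

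**Theorem 4.3.** (Exact order of complexity) *The complexity constant $\Lambda$ of any parameters considered in this section satisfies*

$$\Lambda\ge\frac{\sigma_+}4\qquad\text{and}\qquad\Lambda\gtrsim\max\Big\{\Big(\frac{\rho L^2}{r+s}\Big)^{1/3},\ (r+s)\rho\Big\}. \tag{4.5}$$

*Moreover, the following statements hold.*

(i) *If $1\le r+s\le\sqrt{L/\rho}$, then $\displaystyle\inf_{\beta,\sigma_1,\sigma_2,\sigma_3}\Lambda\asymp\big(\rho L^2/(r+s)\big)^{1/3}$.*

(ii) *The bound $\Lambda\lesssim\sqrt{\rho L}$ is possible only if $r+s\asymp\sqrt{L/\rho}$.*

(iii) *If $\sigma_2=\sigma_3=0$, then $\Lambda\gtrsim L$, and $\Lambda=+\infty$ when $r+s\ge2$.*

**Proof.** We may assume that the parameters are admissible. Work in dimension one, and let $Q(d)=d^\top\hat Md$. For $d=(0,1,-1)^\top$ we have $Q=\sigma_-$. For $d=(1,-1,0)^\top$, Theorem 4.2(ii) gives $Q\ge\sigma_1+\sigma_2+\beta-\tau/4\ge\sigma_1$. Fix one of these two vectors with $Q\ge\sigma_+/2$.

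Let $v^k=v^0+kd$ and $\lambda^k=0$, where $\mathbf 1^\top v^0=\theta(d_2+d_3)$. Then $e^k=0$, and the right side of (4.1) is a constant vector $p$. Since $\mathbf 1^\top d=0$,

$$\langle p,d\rangle=-d^\top Md+\beta\sum_{i<j}d_id_j=-Q .$$

Given $K$, let $\mathbb S$ be the set of points within distance $2$ of the segment $[v^0,v^K]$. Take $f_j(v_j)=p_jv_j$ and $l(v)=\frac\rho2d(v,\mathbb S)^2$. This convex problem lies in $\mathcal P$, and by (4.1) its first $K$ iterates are the points just described.

Along them, $\mathcal R^2\ge\|p\|^2\ge Q^2/2$. Also $F(v^0)-F^*\le KQ+2\|p\|+\|p\|^2/(2\rho)$, and $\mathcal R(\omega^0)$ does not depend on $K$. Letting $K\to\infty$ in Definition 4.1 gives $Q^2/2\le\Lambda Q$. Hence $\Lambda\ge\sigma_+/4$.

Theorem 4.2 now gives

$$\sigma_+^3\ge\sigma_+\cdot\sigma_-\sigma_+\gtrsim\sigma_+\beta L=\frac{\tau\sigma_+L}\gamma\gtrsim\frac{\rho L^2}\gamma,\qquad\sigma_+>\frac\tau2>\frac{\gamma\rho}6 .$$

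This proves (4.5), and hence (ii). Together with Theorem 3.7(ii), it proves (i). If $\sigma_2=\sigma_3=0$, then $\sigma_-=\beta$, and (iii) follows from parts (iv) and (ii) of Theorem 4.2. □

**Remark 4.4.** The example in the proof of Theorem 4.2(ii) does not depend on $\phi_1$. When $\phi_2=\phi_3=0$ and $r+s>2$, it has unbounded orbits. For pairs such as $(r,s)=(13,0)$, which lie in the parameter region of [1], the boundedness hypothesis of that article therefore cannot be dropped.

Finally, we compare Algorithm 1 with other methods on the problems in $\mathcal P$ with $l=0$. A *linear-span method* works in the span of $x^0,y^0,z^0,\lambda^0$ and of all previous oracle answers. One oracle call evaluates, at a point of this span, $\nabla g$, $\nabla h$, or the proximal map of $tf$, $tg$ or $th$ with $0<t<1/\rho$. The four components of the output must lie in the span. This model allows momentum, restarts, varying parameters and inner loops. Algorithm 1, tuned as in Theorem 3.7(ii) with $\psi_i=0$, is such a method with three calls per iteration.

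**Theorem 4.5.** (Optimality) *For every integer $K\ge(L/\rho)^2$, there are a problem in $\mathcal P$ with $l=0$ and a starting point $\omega^0$ such that the output $\omega$ of any linear-span method after $K$ calls satisfies*

$$\mathcal R(\omega)^2\gtrsim\frac{\sqrt{\rho L}\ \mathcal D(\omega^0)}K>0 .$$

**Proof.** Let $n=\lceil\pi\sqrt{L/\rho}\,\rceil$ and $m=K+n+1\lesssim K$. For $x\in\mathbb R^m$, let $Q_1(x)$ and $Q_2(x)$ be the sums of $\frac12(x_i-x_{i+1})^2$ over the odd and the even indices $1\le i<m$, respectively. Let $\iota$ be the indicator function of $\{x\in[0,1]^m:x_1=1\}$, and take

$$f=\tfrac L4Q_1-\tfrac\rho2\|\cdot\|^2+\iota,\qquad g=h=\tfrac L2Q_2 .$$

Start from $x^0=-y^0=(1,0,\dots,0)^\top$ and $z^0=\lambda^0=0$. Then $F(v^0)\le L/8$, $F^*\ge-\rho m/2$ and $\mathcal R(\omega^0)=L/4$. Hence $0<\mathcal D(\omega^0)\lesssim\rho K$.

Each oracle decouples over disjoint groups of at most two consecutive coordinates. It returns zero on any group that avoids the first coordinate and on which its argument vanishes. So after $K$ calls, the output satisfies $x_i=0$ for $i>K+1$.

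We may assume that $x\in\operatorname{dom}f$, since otherwise $\mathcal R(\omega)=\infty$. Let $j\le K+1$ be the last index with $x_j=1$. Define $u_i=\sin(\pi(i-j)/n)$ for $j\le i\le j+n$, and $u_i=0$ otherwise. Let $\xi\in\partial f(x)$ be nearest to $\lambda$, and let $\varrho=x+y+z$. The vector

$$\xi-\tfrac12\big(\nabla g(y)+\nabla h(z)\big)=\tfrac L4\nabla(Q_1+Q_2)(x)-\rho x+w-\tfrac L4\nabla Q_2(\varrho) \tag{4.6}$$

has norm at most $2\mathcal R(\omega)$. Here $w\in\partial\iota(x)$, so $w_i\le0$ for $i>j$.

The vector $\nabla(Q_1+Q_2)(u)$ has entries $(2-2\cos\frac\pi n)u_i$ for $j<i<j+n$, entries $-\sin\frac\pi n$ at $j$ and $j+n$, and zeros elsewhere. Moreover, $\frac L4(2-2\cos\frac\pi n)\le\rho$, $x\ge0$ and $x_j=1$. Taking the inner product of (4.6) with $u$ therefore gives

$$\tfrac L4\sin\tfrac\pi n\le2\mathcal R(\omega)\|u\|+\tfrac L4\|\varrho\|\,\|\nabla Q_2(u)\|\lesssim\sqrt n\Big(\mathcal R(\omega)+\frac Ln\|\varrho\|\Big)\lesssim\sqrt n\,\mathcal R(\omega).$$

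Hence $\mathcal R(\omega)^2\gtrsim L^2/n^3\gtrsim\rho\sqrt{\rho L}\gtrsim\sqrt{\rho L}\,\mathcal D(\omega^0)/K$. □

## 5 Concluding remarks

For weakly convex three-block problems satisfying Assumption 3.1, we determined how the complexity of the Bregman Peaceman-Rachford splitting method depends on its dual steps. With kernels that are multiples of the squared norm, $r,s\ge0$ and $1\le r+s\le\sqrt{L/\rho}$, the best order is $(\rho L^2/(r+s))^{1/3}$. For this class, the Bregman terms in $y$ and $z$ proposed as an open question in [1] provably improve the worst case. Combined with a penalty of order $\rho$ and $r+s=\sqrt{L/\rho}$, they make the plain sequential method optimal among linear-span methods.

These are worst-case statements. The constant $\delta_0$ was not optimized, and we report no numerical experiments. The following questions remain open.

- (a) What are the best constants in (3.1), and can the parameters be chosen without knowing $\rho$ and $L$?
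- (b) What is the exact order when the Lipschitz constant of $\nabla l$ lies between $\rho$ and $L$, or when the kernels are far from quadratic?
- (c) Can long dual steps give a local acceleration for regularizers that are not weakly convex, such as the $l_{1/2}$ penalty?
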